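# Polynomial-Time Fitting and Hardness for Mixtures of Birkhoff Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm for fitting a mixture of $k$ Birkhoff models on $S_n$. Assume that the observations come from such a mixture, and that each component assigns every item to every rank with probability at least $1/B$. The algorithm returns a $k$-component mixture within Kullback–Leibler divergence $\varepsilon$ of the truth, in time polynomial in $n$, $B$ and $1/\varepsilon$ for each fixed $k$. No separation, identifiability or lower bound on the mixing weights is assumed. We also show that every distribution in the closed Birkhoff model is within total variation distance $\varepsilon$ of one whose matrix entries differ by a factor of at most $1+n^2/\varepsilon$. Two hardness results delimit the algorithm. For arbitrary data, likelihood maximization is NP-hard already for two components. For $k\ge3$, the dependence on $B$ cannot be reduced to $B^c$ with $c<1$ unless $\mathrm{NP}=\mathrm{RP}$. We do not decide whether a bound on $B$ is needed for $k=2$.

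## 1 The model and the results

A nonnegative $n\times n$ matrix $T$ with $\operatorname{per}(T)>0$ defines a distribution on $S_n$ by

$$w_T(\sigma)=\prod_{x=1}^n T_{x,\sigma(x)},\qquad p_T(\sigma)=\frac{w_T(\sigma)}{\operatorname{per}(T)}.$$

The closure $\mathcal B_n$ of the set of these distributions is the Birkhoff model [3]. Positive matrices give a dense subset. Let $\mathcal B_n(B)$ be the compact subset given by matrices with all entries in $[1/B,1]$. Write $\mathcal M_{n,k}$ and $\mathcal M_{n,k}(B)$ for the sets of mixtures of at most $k$ members of $\mathcal B_n$ and of $\mathcal B_n(B)$, respectively.

Problem 58 of the AIM list [2] raises the question of likelihood multimodality for such mixtures. Ferudun [1] found data with three strict local maxima on $\mathcal M_{4,2}$, and data with three global maximizers on $\mathcal M_{n,2}$ for each $n\ge4$. Multimodality matters because it can defeat local search. We address the question behind it: can the mixture be fitted efficiently by any method?

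**Theorem 1.1.** *There is a randomized algorithm with the following property. It receives $n$, $k$, $B\ge1$, $0<\varepsilon<1$ and independent samples from an unknown $q\in\mathcal M_{n,k}(B)$. With $N=\lceil 2knB/\varepsilon\rceil$, it uses $N^{O(k^4)}$ samples and time $N^{O(k^9)}$. With probability at least $9/10$, it returns the weights and positive matrices of a mixture $\hat q\in\mathcal M_{n,k}$ with*

$$\mathrm{KL}(q\,\|\,\hat q)\le\varepsilon .$$

Thus $\hat q$ is within $\varepsilon$ of the global maximum of the expected log-likelihood. The components may be arbitrarily close to one another, and $q$ may have a continuum of decompositions.

The next theorem expresses the hypothesis through rank probabilities. It also shows that polynomial values of $B$ suffice to approximate the whole closed model.

**Theorem 1.2.** *Let $p\in\mathcal B_n$.*

*(a) If $p\{\sigma:\sigma(x)=y\}\ge1/B$ for all $x,y$, then $p\in\mathcal B_n(B)$.*

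*(b) For every $0<\varepsilon<1$ there is $p'\in\mathcal B_n(1+n^2/\varepsilon)$ with $p'(\sigma)\ge(1-\varepsilon)p(\sigma)$ for all $\sigma$.*

The algorithm assumes that the model is correct, and it pays a power of $B$. The last theorem explains both restrictions.

**Theorem 1.3.** *Fix $k$ and $0<c<1$.*

*(a) Let $k\ge2$. Given a list of permutations in $S_n$, it is NP-hard to approximate their maximal average log-likelihood on $\mathcal M_{n,k}$ within additive error $n^{1-c}$.*

*(b) Let $k\ge3$. If an algorithm achieves the guarantee of Theorem 1.1 in time $B^c(n/\varepsilon)^{O(1)}$, then $\mathrm{NP}=\mathrm{RP}$.*

Earlier algorithms for ranking mixtures treat Mallows models and other noisy versions of a few central permutations [4, 5, 6, 7]. A Birkhoff component instead has $(n-1)^2$ free parameters, and its marginals are ratios of permanents. The closest methods are those of Feldman, O'Donnell and Servedio [8] and of Chen and Moitra [9] for mixtures of product distributions. Mixtures of other exponential families are studied in [10]. We know of no earlier polynomial-time guarantee for two or more Birkhoff components with free matrices.

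Sections 2–4 prove Theorem 1.1. Section 5 proves Theorem 1.2, and Section 6 proves Theorem 1.3.

## 2 Separating the components into classes

A *line* is a row or a column. A *partial matching* $\pi$ is a set of cells with no two in one line. Let $w_T(\pi)$ be the product of its entries, and let $Z_T(\pi)$ be the permanent that remains after deleting its lines. For a measure $\mu$ on $S_n$, let $\mu(\pi)$ be the mass of the permutations containing $\pi$.

Call a matrix *moderate* if its entries lie in $[N^{-2},N^2]$. For a moderate matrix of order at most $n$,

$$p_T(\pi)=\frac{w_T(\pi)Z_T(\pi)}{\operatorname{per}(T)}\ge N^{-9|\pi|}. \tag{1}$$

Indeed, a prescribed cell can be inserted into any permutation by at most one transposition. This map is at most $n$-to-one and loses a factor of at most $N^8$ in weight. Conditioning on the cell and repeating gives (1). Also, moderate matrices that differ entrywise by at most $\eta$ have logarithms differing by at most $N^2\eta$. Their distributions are therefore at $\ell^1$ distance at most $4nN^2\eta$.

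A *switch* $m$ consists of two rows and two columns, with the two matchings between them labeled $m^+$ and $m^-$. Its *odds ratio* is $\rho_T(m)=w_T(m^+)/w_T(m^-)$. Switches and partial matchings are called *disjoint* if they share no line. If $\pi$ is disjoint from $m$, the two minors in (1) coincide, so

$$p_T(\pi\cup m^+)=\rho_T(m)\,p_T(\pi\cup m^-). \tag{2}$$

This is the factorization behind the parity obstruction in [1, Lemma 5.1]. We use it to cancel unwanted components, in the manner of the test functions in [5, 9].

Write $q=\sum_{j=1}^k\lambda_jp_j$, where $p_j=p_{T_j}$ and $T_j$ has entries in $[1/B,1]$. Abbreviate $\rho_{T_j}$ to $\rho_j$. Put

$$\theta=N^{-Ck^2},$$

where $C$ is a large absolute constant. A quantity is *negligible* if its absolute value is at most $N^{O(k^2)}\theta$. Implied constants in error bounds do not depend on $C$. To *guess* some data means to run through all of their possible values.

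**Lemma 2.1.** *There are a number $\gamma\in[\theta^{2k},\theta^2]$, a set $E$ consisting of $s<16k^2$ rows and $s$ columns, and a partition of the components into classes, with the following properties.*

*(a) If $i,j$ lie in the same class, then $|\rho_i(m)-\rho_j(m)|\le k\theta^2\gamma$ for every switch $m$ avoiding $E$.*

*(b) If $i,j$ lie in different classes, then $|\rho_i(m)-\rho_j(m)|\ge\gamma$ for $8k$ pairwise disjoint switches avoiding $E$.*

*Proof.* Begin with singleton classes and $E=\emptyset$. At stage $h=0,1,\dots,k-1$, put $\gamma_h=\theta^{2(k-h)}$, and stop if (b) holds with $\gamma=\gamma_h$.

Otherwise choose a pair $i,j$ violating (b). Take a maximal family of disjoint switches avoiding $E$ on which $|\rho_i-\rho_j|\ge\gamma_h$. Add its lines to $E$ and merge the classes of $i$ and $j$. This adds fewer than $16k$ rows and equally many columns. By maximality, $|\rho_i-\rho_j|<\gamma_h$ on every switch avoiding the new $E$.

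The process stops by stage $k-1$, when only one class remains. Suppose it stops at stage $h$. Two members of one class are then joined by a chain of fewer than $k$ pairs chosen at earlier stages. Each of these pairs has differences below $\theta^2\gamma_h$, which proves (a). $\square$

Lines outside $E$ are *outer* lines, and they form the *outer block*. For a class $A$, put $\mu_A=\sum_{j\in A}\lambda_jp_j$.

**Lemma 2.2.** *Suppose that $q(\pi)$ is known within $\xi=\theta^{2k^2+3}$ whenever $|\pi|\le40k^2$. One of $N^{O(k^7)}$ guesses supplies $E$, the classes and the following procedure. Given a class $A$ and a set $Y$ of at most $4k$ outer lines, it finds a partial matching $\alpha$ in the outer block that avoids $Y$ and has at most $2k$ cells. It then computes $\mu_A(\pi\cup\alpha)$ within $O(k^2\theta^2)$ for every $\pi$ with at most $32k^2$ cells whose outer lines lie in $Y$.*

*Proof.* Guess $E$ and the classes. Also guess the $O(k^3)$ switches in Lemma 2.1(b), and the two relevant odds ratios of each to within $\xi$. Since $\xi=N^{-O(k^4)}$, there are $N^{O(k^7)}$ possibilities.

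Fix $a\in A$. For each $j\notin A$, choose a switch $m_j$ from the family for the pair $a,j$. We can make these switches pairwise disjoint and make them avoid $Y$, because fewer than $8k$ lines are forbidden at each choice. Put $\alpha=\bigcup_j m_j^-$. For $U\subseteq A^c$, obtain $\alpha_U$ from $\alpha$ by replacing $m_j^-$ with $m_j^+$ for all $j\in U$. By (2),

$$\sum_{U\subseteq A^c}q(\pi\cup\alpha_U)\prod_{j\in A^c\setminus U}\bigl(-\rho_j(m_j)\bigr)
=\sum_{i=1}^k\lambda_i\,p_i(\pi\cup\alpha)\prod_{j\notin A}\bigl(\rho_i(m_j)-\rho_j(m_j)\bigr). \tag{3}$$

The terms on the right with $i\notin A$ vanish.

Let $\Delta$ be the value of the last product for $i=a$. Then $|\Delta|\ge\gamma^k\ge\theta^{2k^2}$. For any $i\in A$, Lemma 2.1 shows that each factor agrees with the corresponding factor of $\Delta$ up to relative error $k\theta^2$. Dividing (3) by $\Delta$ therefore gives $\mu_A(\pi\cup\alpha)+O(k^2\theta^2)$.

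We can evaluate both $\Delta$ and the left side of (3) within $N^{O(k)}\xi\le\theta^2|\Delta|$. This adds only $O(\theta^2)$ to the error of the quotient. $\square$

## 3 Completing the exceptional lines

Members of one class may differ throughout the lines of $E$. These lines have too many entries to guess, and the entries need not be identifiable. We shall construct entries that give nearly the correct distribution.

A cell is a *core cell* if both its lines lie in $E$, and a *border cell* if exactly one does. A *frame* is a partial matching of core and border cells that covers every line of $E$. Every permutation contains exactly one frame. A frame is *short* if it has at most $4k$ border cells.

Fix $1\le h\le k$. Consider functions on frames of the form

$$f(\pi)=\sum_{j=1}^h c_j\prod_{e\in\pi}t_{e,j},\qquad c\in[0,N^{2s}]^h,\quad t_e\in[N^{-2},N^2]^h. \tag{4}$$

**Lemma 3.1.** *Suppose that estimates $\hat f$ of a function of the form* (4) *are given on all short frames, with negligible error. In time $N^{O(hk^8)}$ one can list parameter choices $(c',t')$ in the same ranges, one of which makes $f'-f$ negligible on every short frame.*

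*Proof.* We use bases of maximal volume, as in [8, 9]. Process each line $\ell\in E$ a total of $4k+1$ times. At each step, consider the border cells of $\ell$ whose outer lines are still unmarked. Among their vectors $t_e$, choose a basis of their span with maximal volume, and mark the outer lines of the chosen cells. By Cramer's rule, every vector under consideration is a combination of this basis with coefficients in $[-1,1]$. Different bases have no outer line in common.

Call a border cell *free* if its outer line is never marked. There are $O(k^4)$ marked lines, so only $O(k^6)$ core and border cells are not free. Guess the cells of the bases. On a grid of mesh $\theta$, guess $c$ and the vectors of all core and border cells that are not free. There are $N^{O(hk^8)}$ possibilities. Consider a guess with the correct bases and with all coordinates correct to within $\theta$.

For each free cell $e$ separately, search the grid for a vector $t'_e$ that passes two tests.

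1. For each of the $4k+1$ bases of the line of $E$ containing $e$, the vector $t'_e$ lies within $(k+1)\theta$, in the maximum norm, of a combination of the guessed basis vectors with coefficients in $[-1,1]$.
2. For every short frame $\pi$ whose only free cell is $e$, we have $|f'(\pi)-\hat f(\pi)|\le N^{C'k^2}\theta$.

The first test is a linear program, and the second involves no other unknown vector. For a suitable absolute constant $C'$, the grid point nearest to $t_e$ passes both tests. The search therefore succeeds, although it may return a vector far from $t_e$.

The second test and the accuracy of the guess show that

$$\sum_{j}c_j\,(t'_{e,j}-t_{e,j})\prod_{d\in\pi\setminus\{e\}}t_{d,j} \tag{5}$$

is negligible whenever $\pi$ is short and $e$ is its only free cell.

Now let $\pi$ be any short frame. In $f'(\pi)$, replace all guessed quantities by their true values, at negligible cost. Then replace the vectors of the free cells one at a time. Each replacement changes the value by an expression like (5), except that every other free cell $d$ carries either $t_d$ or $t'_d$.

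For each such $d$, choose a basis of its line in $E$ that avoids the outer lines of $\pi$. This is possible because $\pi$ has at most $4k$ outer lines. Both $t_d$ and $t'_d$ are within $(2k+1)\theta$ of combinations of the true vectors of that basis, with coefficients in $[-1,1]$.

Substitute these combinations and expand. Up to a negligible error, we obtain at most $k^{4k}$ terms with coefficients in $[-1,1]$. In each term, every free cell other than $e$ has been replaced by a basis cell on the same line of $E$. The new outer lines are distinct and are not used by $\pi$. Each term is thus an instance of (5) for a short frame whose only free cell is $e$. Hence $f'(\pi)-f(\pi)$ is negligible. $\square$

**Lemma 3.2.** *If two functions $f,f'$ of the form* (4) *differ by at most $\eta$ on short frames, then they differ by at most $N^{O(k^2)}\eta$ on all frames.*

*Proof.* A frame $\pi$ has the same number $r\le s$ of border cells in the rows of $E$ as in the columns of $E$. Pair the former with the latter. Each pair covers one row and one column of $E$, so it can be replaced by the core cell where they meet. For $S\subseteq\{1,\dots,r\}$, let $\pi_S$ be the frame in which exactly the pairs outside $S$ have been replaced. Then

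$$g(S):=f(\pi_S)-f'(\pi_S)=\sum_{j=1}^{2h}z_j\prod_{b\in S}a_{b,j},\qquad 0<a_{b,j}\le N^6,$$

for some real numbers $z_j$.

We prove by induction that $|g(S)|\le\eta R^{|S|}$, where $R=4kN^6$. If $|S|\le2k$, then $\pi_S$ is short. Otherwise choose distinct $b_1,\dots,b_{2h}\in S$. As in (3),

$$\sum_{U\subseteq\{1,\dots,2h\}}g\bigl(S\setminus\{b_i:i\in U\}\bigr)\prod_{i\in U}(-a_{b_i,i})=0,$$

because the contribution of the $j$th summand of $g$ contains the factor $\prod_i(a_{b_i,j}-a_{b_i,i})=0$. Solving for the term $U=\emptyset$ gives

$$|g(S)|\le\eta R^{|S|}\Bigl(\bigl(1+\tfrac1{4k}\bigr)^{2h}-1\Bigr)\le\eta R^{|S|}.$$

Taking $S=\{1,\dots,r\}$ proves the lemma. $\square$

## 4 From marginals to a fitted mixture

We use the theorem of Jerrum, Sinclair and Vigoda [11]. The permanent of a nonnegative rational matrix can be approximated within relative error $\eta$, with failure probability $\delta$, in time polynomial in the input length, $1/\eta$ and $\log(1/\delta)$. We choose $\delta$ so that all calls succeed together with probability at least $99/100$.

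*Proof of Theorem 1.1.* We first list $N^{O(k^9)}$ mixtures of moderate matrices, one of which is at negligible $\ell^1$ distance from $q$. If $n\le16k^2$, a grid of mesh $\theta$ on all $O(k^5)$ parameters does this. Assume that $n>16k^2$, so that the outer block is nonempty.

By Hoeffding's inequality, $N^{O(k^4)}$ samples give the estimates required by Lemma 2.2 with probability at least $99/100$. We follow the correct guess. Under any guess, computed matrix entries are truncated to $[N^{-2},N^2]$, and the guess is abandoned if a step is undefined.

Fix an outer row $x_0$ and an outer column $y_0$. In each true matrix $T$, divide every outer row $x$ by $T_{xy_0}$ and multiply every outer column $y$ by $T_{x_0y_0}/T_{x_0y}$, using the original entries in these factors. This preserves the distribution and the odds ratios, and the resulting matrix is moderate. Its outer block equals $1$ along $x_0$ and $y_0$. Every other outer entry is the odds ratio of a switch.

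Guess which classes have total weight below $\theta$, and discard them. Let $A$ be a remaining class. For an outer switch $m$, apply Lemma 2.2 with $Y$ equal to its four lines. By (2), the quotient

$$\frac{\mu_A(m^+\cup\alpha)}{\mu_A(m^-\cup\alpha)}$$

is a weighted average of the numbers $\rho_j(m)$ with $j\in A$. Its denominator is at least $\theta N^{-O(k)}$ by (1). By Lemmas 2.1(a) and 2.2, its estimate is within $N^{O(k)}\theta$ of each of these numbers.

We have thus computed one moderate matrix $W$ that differs negligibly from the outer block of every $T_j$ with $j\in A$. Replace these blocks by $W$. Call the resulting matrices $\tilde T_j$, and put $\tilde\mu_A=\sum_{j\in A}\lambda_jp_{\tilde T_j}$. Then $\|\tilde\mu_A-\mu_A\|_1$ is negligible.

For a frame $\pi$, define

$$f(\pi)=\sum_{j\in A}c_j\,w_{\tilde T_j}(\pi),\qquad c_j=\lambda_j\frac{\operatorname{per}(W)}{\operatorname{per}(\tilde T_j)}.$$

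A frame of core cells has probability at most $1$, so $c_j\le N^{2s}$. Thus $f$ has the form (4). Let $Z_W$ denote the permanent of $W$ after deleting the outer lines of its argument. If $\sigma$ has frame $\pi$, and if $\alpha$ lies in the outer block and is disjoint from $\pi$, then

$$\tilde\mu_A(\sigma)=f(\pi)\,\frac{w_W(\sigma\setminus\pi)}{\operatorname{per}(W)},\qquad
\tilde\mu_A(\pi\cup\alpha)=f(\pi)\,\frac{w_W(\alpha)Z_W(\pi\cup\alpha)}{\operatorname{per}(W)}. \tag{6}$$

For $|\alpha|\le2k$, the last fraction lies between $N^{-O(k^2)}$ and $N^{O(k^2)}$. To see this, match the outer lines of $\pi$ to one another and apply (1) to $W$. We estimate the fraction within relative error $\theta$ by [11]. Lemma 2.2 and (6) then give $f$ on all short frames, with negligible error.

Lemmas 3.1 and 3.2 supply parameters $(c',t')$ for which $f'-f$ is negligible on every frame. Let $T'_j$ have outer block $W$ and remaining entries $t'_{e,j}$. Put

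$$\mu'_A=\sum_{j\in A}c'_j\,\frac{\operatorname{per}(T'_j)}{\operatorname{per}(W)}\;p_{T'_j}.$$

There are at most $n^{2s}$ frames. By (6),

$$\|\mu'_A-\tilde\mu_A\|_1=\sum_{\pi}|f'(\pi)-f(\pi)|\,\frac{Z_W(\pi)}{\operatorname{per}(W)}$$

is negligible. Estimate the coefficients of each $\mu'_A$ within relative error $\theta$, add over the classes, and normalize. The result $q'$ has at most $k$ components, and $\|q-q'\|_1$ is negligible. The class sizes sum to $k$, so the total number of guesses is $N^{O(k^9)}$.

It remains to select a member of the list. Every listed mixture, and $q$ itself, has log-probabilities in $[-D,0]$, where $D=5n\log N$. Since $\mathrm{KL}(q'\|q)\ge0$,

$$\mathrm{KL}(q\|q')\le\sum_\sigma\bigl(q(\sigma)-q'(\sigma)\bigr)\log\frac{q(\sigma)}{q'(\sigma)}\le D\,\|q-q'\|_1\le\frac{\varepsilon}{2}$$

for a sufficiently large absolute constant $C$.

Draw $N^{O(1)}$ fresh samples. With probability at least $99/100$, the average log-likelihood of every listed mixture is within $\varepsilon/8$ of its expectation. Evaluate these averages within a further $\varepsilon/8$ by [11], and return a mixture with the largest value. Its divergence from $q$ is at most $\varepsilon$. $\square$

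## 5 Boundary components and polynomial weights

For a broad class of maximum-entropy models, Straszak and Vishnoi [12] bound the logarithms of approximating weights by a polynomial. For the Birkhoff model we bound the weights themselves. Related rescalings appear in the permanent approximations of [13, 14]. The path-switching arguments below are of the kind used in [11].

Let $T$ be positive. For sets $X$ of rows and $Y$ of columns of equal size, let $r(X,Y)$ be the permanent obtained by deleting them, divided by $\operatorname{per}(T)$. Write $r_{xy}$ in the case of singletons. Then $T_{xy}r_{xy}$ is the probability that $\sigma(x)=y$.

**Lemma 5.1.** *Every positive matrix has a row and column rescaling in which $T_{xy}\le1$ and $r_{xy}\le1$ for all $x,y$.*

*Proof.* We first show that

$$r_{xy}\,T_{x'y}\,r_{x'y'}\le r_{xy'}. \tag{7}$$

If $x=x'$ or $y=y'$, this holds because probabilities are at most $1$. Otherwise, view cells as edges of the complete bipartite graph. Let $M$ be a matching missing exactly $x,y$, and let $M'$ be one missing exactly $x',y'$. Together with $e=(x',y)$, they form even cycles, doubled edges, and one path $P$ from $x$ to $y'$.

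The path has odd length. It begins with an edge of $M'$ and ends with an edge of $M$. It therefore cannot alternate between $M'$ and $M$ throughout, so it contains $e$. Reassign the odd-numbered edges of $P$ to $M$ and the even-numbered edges to $M'$. This gives a perfect matching and a matching missing exactly $x,y'$, with total weight $w_T(M)T_{x'y}w_T(M')$.

The new pair determines $P$. The original pair is recovered by deleting $e$ and alternating inward from the two ends of $P$. The map is thus injective, and summing the weights proves (7).

Now put $a_x=r_{x1}$ and $b_y=\max_x r_{xy}/r_{x1}$. Multiply row $x$ by $a_x$ and column $y$ by $b_y$. The new ratios $r_{xy}/(a_xb_y)$ are at most $1$. By (7) with $y'=1$, the new entries satisfy

$$a_{x'}T_{x'y}b_y=\max_x\frac{r_{xy}T_{x'y}r_{x'1}}{r_{x1}}\le1. \qquad\square$$

*Proof of Theorem 1.2.* First let $p=p_T$ with $T$ positive and scaled as in Lemma 5.1. Then $T_{xy}r_{xy}\le T_{xy}\le1$, which proves (a) in this case.

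For (b), fix $x\in X$. Superimpose a perfect matching and a matching missing exactly $X$ and $Y$. The alternating path from $x$ ends at some $y\in Y$. Exchanging the two matchings along this path is injective and preserves weight. Hence

$$r(X,Y)\le\sum_{y\in Y}r_{xy}\;r(X\setminus\{x\},Y\setminus\{y\}).$$

By induction, $r(X,Y)\le t!$ when $|X|=|Y|=t$.

Let $J$ be the all-ones matrix and put $\delta=\varepsilon/n^2$. Then

$$\frac{\operatorname{per}(T+\delta J)}{\operatorname{per}(T)}
=\sum_{t=0}^n\delta^t\,t!\sum_{|X|=|Y|=t}r(X,Y)\le\sum_{t\ge0}(\delta n^2)^t=\frac1{1-\varepsilon}.$$

It follows that $p_{T+\delta J}\ge(1-\varepsilon)p_T$ coordinatewise. The entries of $T+\delta J$ lie in $[\delta,1+\delta]$, which proves (b) for positive $T$.

For general $p\in\mathcal B_n$, apply these constructions along a sequence of positive components tending to $p$. In each part, a subsequence of the resulting matrices converges to a positive matrix with the required properties. $\square$

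## 6 Hardness of fitting

We encode graph coloring, in the spirit of the reductions of Pitt and Valiant [15]. Let $G$ be a simple graph with $v\ge2$ vertices, and let $L\ge1$ be an integer. Create a node $0$, and $L$ *crossing nodes* for each edge of $G$. Order all crossing nodes linearly.

For each vertex $a$ of $G$, form a directed cycle that starts at $0$, visits the crossing nodes of the edges at $a$ in order, and returns to $0$. Subdivide each of its arcs by a new node private to $a$. There are $n\le2Lv^2$ nodes in total. Let $\sigma_a\in S_n$ be this cycle, with all other nodes fixed. Every directed cycle in the resulting digraph passes through $0$.

**Lemma 6.1.** *Let $I$ be a nonempty set of vertices, and let $d_I(a)$ count the neighbors of $a$ in $I$. The likelihood of the observations $\sigma_a$, $a\in I$, is maximized on $\mathcal B_n$ by a distribution $\nu_I$ satisfying*

$$\nu_I(\sigma_a)=|I|^{-1}\,2^{-Ld_I(a)}\qquad(a\in I).$$

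*Proof.* Keep only the arcs of the cycles indexed by $I$. Walk from $0$, choosing each outgoing arc uniformly, until the walk returns to $0$. Let $\nu_I$ be the law of the resulting cycle. The displayed formula is immediate.

Let $T$ carry the transition probabilities on the arcs, $1$ on the diagonal except at node $0$, and $0$ elsewhere. Its permutations of nonzero weight are exactly the single cycles through $0$. Hence $\nu_I=p_T\in\mathcal B_n$.

Each node has equal indegree and outdegree. Induction along the arcs therefore shows that each arc is used with probability $1/|I|$. Row sums determine the diagonal marginals. Thus $\nu_I$ has the same cell marginals as the empirical distribution of the observations.

For a positive component $p$, the function $\log p$ is affine in the permutation matrix. The same holds for $\log\nu_I$ on its support. Gibbs' inequality gives

$$\frac1{|I|}\sum_{a\in I}\log p(\sigma_a)=\mathbb E_{\nu_I}\log p\le\mathbb E_{\nu_I}\log\nu_I=\frac1{|I|}\sum_{a\in I}\log\nu_I(\sigma_a).$$

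Continuity extends the inequality to $\mathcal B_n$. $\square$

*Proof of Theorem 1.3.* Let $\beta$ be the least number of monochromatic edges in a $k$-coloring of $G$. Computing $\beta$ is NP-hard for every fixed $k\ge2$, and deciding whether $\beta=0$ is NP-complete for every fixed $k\ge3$ [16].

(a) Let $\ell^*$ be the maximum of $\sum_a\log q(\sigma_a)$ over $q\in\mathcal M_{n,k}$. We claim that

$$-2L\beta\log2-v\log v\le\ell^*\le-2L\beta\log2. \tag{8}$$

For the lower bound, mix the distributions $\nu_I$ of the classes of an optimal coloring, with weights $|I|/v$. For the upper bound, take any mixture $q$ and color $a$ by an index $j$ maximizing $p_j(\sigma_a)$. Then $q(\sigma_a)\le p_j(\sigma_a)$, and Lemma 6.1 applies to each color class.

Choose $L$ polynomial in $v$ and so large that $v\,n^{1-c}+v\log v<L\log2$. By (8), an approximation of $\ell^*/v$ within $n^{1-c}$ determines $\beta$.

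(b) Take $L=1$, and let $q$ be uniform on the permutations $\sigma_a$. We can sample from $q$ without knowing a coloring. Put $\tau=1/(10kv)$ and $\varepsilon=\tau^2/2$.

Suppose that $G$ is $k$-colorable. For each color class $I$, Lemma 6.1 shows that $\nu_I$ is uniform on $\{\sigma_a:a\in I\}$. Hence $q\in\mathcal M_{n,k}$. By Theorem 1.2(b), for $B>n^2+1$ some $q'\in\mathcal M_{n,k}(B)$ is within total variation distance $n^2/(B-1)$ of $q$.

Let the assumed algorithm run in time $B^c(n/\varepsilon)^d$. Since $c<1$, we can choose $B$ polynomial in $v$ with

$$\frac{n^2}{B-1}\le\frac\tau2,\qquad B^c(n/\varepsilon)^d\,\frac{n^2}{B-1}\le\frac1{10}.$$

Run the algorithm, for this length of time, on samples from $q$. These samples can be coupled with samples from $q'$ with failure probability at most $1/10$. By Pinsker's inequality, with probability at least $4/5$ the output $\hat q=\sum_j\hat\lambda_j\hat p_j$ is within total variation distance $\tau$ of $q$.

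Estimate each $\hat\lambda_j\hat p_j(\sigma_a)$ within a factor of $2$ by [11]. Color $a$ by the index $j$ with the largest estimate. Then

$$\hat\lambda_j\hat p_j(\sigma_a)\ge\frac{1/v-\tau}{4k}>\tau.$$

Suppose that adjacent vertices $a,b$ both receive color $j$. Exchange the parts of their cycles after their common crossing node. This gives permutations $\omega,\omega'$ outside the support of $q$. Their permutation matrices have the same sum as those of $\sigma_a,\sigma_b$, so

$$\hat p_j(\sigma_a)\,\hat p_j(\sigma_b)=\hat p_j(\omega)\,\hat p_j(\omega').$$

After multiplication by $\hat\lambda_j^2$, the left side exceeds $\tau^2$ and the right side is at most $\tau^2$. This contradiction shows that the coloring is proper.

Accept $G$ only if the computed coloring is proper. This is a randomized polynomial-time algorithm for $k$-colorability with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. $\square$

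## 7 Dependencies and limitations

Apart from standard inequalities, the proofs use two external results: the permanent approximation of [11], and the NP-hardness of maximum cut and coloring [16]. No step relies on a computer calculation.

Theorem 1.1 establishes polynomial running time, but its exponent is too large for practical use. It recovers the distribution rather than the parameters, which need not be identifiable. It assumes a correctly specified model and does not compute an exact maximum likelihood estimate.

Theorem 1.2(b) does not extend the algorithm to the closed model, because the algorithm needs marginals more accurate than that approximation provides. Theorem 1.3(b) shows that this gap cannot be closed for $k\ge3$ unless $\mathrm{NP}=\mathrm{RP}$.

Two questions remain open. We do not know whether correctly specified mixtures in $\mathcal M_{n,2}$ can be fitted in polynomial time with no bound on $B$. Nor do we know whether $\mathcal M_{n,k}$ can be learned in polynomial time when the output may be a distribution outside the model.

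## References

[1] A. Ferudun, Strict likelihood multimodality and septic equations for two-component Birkhoff models, preprint, 28 September 2026.

[2] American Institute of Mathematics, *Computational algebraic statistics: workshop problem list*, prepared by S. Sullivant, Problem 58.

[3] B. Sturmfels and V. Welker, Commutative algebra of statistical ranking, *Journal of Algebra* **361** (2012), 264–286.

[4] P. Awasthi, A. Blum, O. Sheffet and A. Vijayaraghavan, Learning mixtures of ranking models, arXiv:1410.8750.

[5] A. Liu and A. Moitra, Efficiently learning mixtures of Mallows models, arXiv:1808.05731.

[6] C. Mao and Y. Wu, Learning mixtures of permutations: groups of pairwise comparisons and combinatorial method of moments, arXiv:2009.06784.

[7] A. De, R. O'Donnell and R. Servedio, Learning sparse mixtures of rankings from noisy information, arXiv:1811.01216.

[8] J. Feldman, R. O'Donnell and R. Servedio, Learning mixtures of product distributions over discrete domains, *SIAM Journal on Computing* **37** (2008), 1536–1564.

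[9] S. Chen and A. Moitra, Beyond the low-degree algorithm: mixtures of subcubes and their applications, arXiv:1803.06521.

[10] M. Sood and D. Shah, Learning mixtures of exponential family, arXiv:2611.15698.

[11] M. Jerrum, A. Sinclair and E. Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, *Journal of the ACM* **51** (2004), 671–697.

[12] D. Straszak and N. K. Vishnoi, Maximum entropy distributions: bit complexity and stability, *COLT 2019*.

[13] D. Dong and V. Jain, A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix, arXiv:2609.11049.

[14] S. Kudria, J. Luo and M. Majid, Subexponential approximation of the permanent in deterministic polynomial time, arXiv:2609.10516.

[15] L. Pitt and L. G. Valiant, Computational limitations on learning from examples, *Journal of the ACM* **35** (1988), 965–984.

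[16] M. R. Garey, D. S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoretical Computer Science* **1** (1976), 237–267.
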